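\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp bounds for the relative efficiency of the Huang--Qin estimator for length-biased and right-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator of Huang and Qin (2011) pools truncation times and residual lifetimes in order to improve on the truncation product-limit estimator. We ask when it does so, and by how much. Let $\rho(t)$ be its asymptotic variance at time $t$ divided by that of the product-limit estimator. Without censoring, the possible values of $\rho(t)$ form exactly the interval $(1-\pi^2/12,\,1)$. With censoring, $\rho(t)$ can be arbitrarily small or arbitrarily large. One lifetime distribution has $\rho(t)\to1-\pi^2/12$ without censoring and $\rho(t)\to\infty$ under every nontrivial censoring law. For long-tailed lifetimes and bounded follow-up, $\rho(t)>1$ at all large $t$. On the other hand, $\rho(t)<1$ under any censoring if the mean residual life is decreasing, or if $t$ is at most half the median lifetime. The factor one half is sharp.
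\end{abstract}

\section{Introduction}

A prevalent cohort study recruits subjects who already have a disease and follows them until failure or censoring. If onsets arrive at a constant rate, the result is a length-biased and right-censored (LBRC) sample. The time $A$ from onset to recruitment then has the same distribution as the time $V$ from recruitment to failure. The TJW product-limit (PL) estimator of Tsai \emph{et al.} (1987), which is designed for an arbitrary truncation distribution, makes no use of this fact.

We recall the related work. Winter and F\"oldes (1988) and Gill and Keiding (2010) discussed the PL-estimator under length-biased sampling. Gijbels and Wang (1993) and Zhou and Yip (1999) obtained its strong representation. The nonparametric maximum likelihood estimator of Vardi (1989) is asymptotically efficient (Asgharian and Wolfson 2005), but under censoring it has to be computed by iteration. Closed-form alternatives were given by Luo and Tsai (2009) and by Huang and Qin (2011). The latter authors modified the risk set of the PL-estimator, estimating the law of $A$ by a Kaplan--Meier estimator from the pooled values of $A$ and $V$. Shi, Chen and Zhou (2014) gave a strong representation for this estimator. Huang and Qin (2012) used the symmetry of $A$ and $V$ in a different way, through a composite likelihood. The closest result to ours is that of Fan \emph{et al.} (2020), who proved an efficiency gain for a composite PL-estimator and found its optimal weights.

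The linear term in the representation of Shi, Chen and Zhou is a sum $\psi_1+\psi_2$, where $\psi_1$ is the linear term of the TJW PL-estimator and $\psi_2$ comes from the pooling. The constant in their law of the iterated logarithm, however, involves only the variance of $\psi_1$. This leads one to ask what $\psi_2$ does to the variance. Does it always lower it, and how large can its effect be? We know of no earlier answer for censored data, and of no sharp bound even for uncensored data.

We answer both questions. Without censoring, pooling always helps, but the efficiency relative to the TJW PL-estimator stays below
\[
(1-\pi^2/12)^{-1}=5.632\ldots,
\]
and this constant is best possible. The proof rests on a sharp inequality for measures on the half-line (Lemma 3.3). Under any nontrivial censoring law, however light, pooling can multiply the variance by an arbitrarily large factor. For the log-normal, log-logistic and Pareto families with bounded follow-up, it increases the variance at all late times. We also give two conditions on the lifetime distribution under which pooling helps whatever the censoring.

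Section 2 contains the notation, the theorems and their proofs. The lemmas on which they depend are proved in Section 3.

\section{Notations and Main Results}

Let $T^0$ be the lifetime in the population, with distribution function $F$, density $f$, survival function $S=1-F$ and mean $\mu<\infty$. Let $C$ be the residual censoring time. We assume the following throughout.

\medskip
(A1) The pair $(A,V)$ has density $f(a+v)/\mu$ on $(0,\infty)^2$.

(A2) $C$ takes values in $[0,\infty]$, is independent of $(A,V)$, and $P(C>0)>0$.

(A3) $\int_0^\infty u^{-1}dF(u)<\infty$.
\medskip

Assumption (A1) expresses stationary incidence. We observe $n$ independent copies $(a_i,\tilde v_i,\delta_i)$ of $(A,\tilde V,\Delta)$, where $\tilde V=V\wedge C$ and $\Delta=I(V\le C)$. Put $T=A+V$, $Y=A+\tilde V$ and $y_i=a_i+\tilde v_i$. The censoring is called \emph{nontrivial} if $P(C<\infty)>0$.

The pair $(A,V)$ is exchangeable. Each coordinate has survival function $S_A(x)=\mu^{-1}\int_x^\infty S(u)du$ and cumulative hazard $\Lambda_A=-\log S_A$, and
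\begin{equation}\label{joint}
P(A>a,\,V>v)=S_A(a+v).
\end{equation}
Write
\[
c(x)=P(C\ge x),\qquad w(x)=\int_0^xc(u)du=E(C\wedge x),\qquad p(x)=\frac{c(x)}{1+c(x)} .
\]
Thus $w$ is concave, and $p$ is nonincreasing with values in $[0,1/2]$. The functions $R(u)=P(A\le u\le Y)$ and $F^u(x)=P(\Delta=1,Y\le x)$ satisfy $R=Sw/\mu$ and $dF^u=w\,dF/\mu$.

Let $\bar N(u)=n^{-1}\sum_i\delta_iI(y_i\le u)$. Let $\tilde S_A$ be the Kaplan--Meier estimator computed from the $2n$ pairs $(a_i,1)$ and $(\tilde v_i,\delta_i)$. The TJW PL-estimator $\hat F_n$ and the Huang--Qin estimator $\tilde F_n$ are given by
\[
1-\hat F_n(t)=\prod_{u\le t}\Big\{1-\frac{d\bar N(u)}{\bar R(u)}\Big\},\qquad
1-\tilde F_n(t)=\prod_{u\le t}\Big\{1-\frac{d\bar N(u)}{\tilde R(u)}\Big\},
\]
where $\bar R(u)=n^{-1}\sum_iI(a_i\le u\le y_i)$ and $\tilde R(u)=n^{-1}\sum_iI(y_i\ge u)-\tilde S_A(u)$.

From now on $t$ satisfies $0<F(t)<1$. With $K=(1+c)S_A$ and $dQ=K\,d\Lambda_A$, define
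\begin{align*}
\phi(u)&=\int_0^u\frac{I(A\ge x)+I(\tilde V\ge x)}{K^2(x)}dQ(x)-\frac{I(A\le u)}{K(A)}-\frac{\Delta I(\tilde V\le u)}{K(\tilde V)},\\
\psi_1(t)&=\int_0^t\frac{I(A\le u\le Y)}{R^2(u)}dF^u(u)-\frac{\Delta I(Y\le t)}{R(Y)},\\
\psi_2(t)&=\int_0^t\frac{I(A>u)-S_A(u)-S_A(u)\phi(u)}{R^2(u)}dF^u(u).
\end{align*}
The representation of Huang and Qin (2011) is
\begin{equation}\label{rep}
\tilde F_n(t)-F(t)=-\frac{S(t)}n\sum_{i=1}^n\{\psi_{1i}(t)+\psi_{2i}(t)\}+o_p(n^{-1/2}).
\end{equation}
Shi, Chen and Zhou (2014, Theorems 2.1 and 2.2) give the remainder as $O(n^{-3/4}(\log n)^{3/4})$ a.s., for continuous distributions with $\int_0^tR^{-3}dF^u<\infty$. (Their Theorem 2.2 is printed with the opposite sign, which does not affect variances.) The representation of $\hat F_n$ is (\ref{rep}) with $\psi_2$ deleted. Up to the common factor $S^2(t)$, the two asymptotic variances are therefore
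\[
\sigma_0^2(t)=E\psi_1^2(t)=\int_0^t\frac{dF^u}{R^2}=\mu\int_0^t\frac{d(1/S)}{w},\qquad
\sigma^2(t)=E\{\psi_1(t)+\psi_2(t)\}^2 .
\]
Our subject is the ratio
\[
\rho(t)=\sigma^2(t)/\sigma_0^2(t).
\]

\head{Remark 1} Since $uw(t)/t\le w(u)\le u$ for $u\le t$, (A3) says exactly that $\sigma_0^2(t)<\infty$. Theorems 2.1--2.5 concern $\rho$ as just defined, and their proofs do not use (\ref{rep}). In all our extremal examples $F$ vanishes near the origin. The denominators are then bounded away from zero, and (\ref{rep}) holds for any law of $C$ by the delta method for product integrals (Gill and Johansen 1990).

\medskip
For a function $\varphi$ on $[0,\infty)$, put
\[
\av{\varphi}=E\varphi(A),\qquad D\varphi=\varphi(A)-\varphi(V),\qquad L\varphi(x)=\int_0^x\varphi\,d\Lambda_A-\varphi(x).
\]
Up to sign, $L$ is the martingale operator of Ritov and Wellner (1988) and Efron and Johnstone (1990). We need three bounded functions, all depending on $t$:
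\[
g(x)=\sigma_0^2(x\wedge t),\qquad r(x)=\frac{I(x\le t)}{S_A(x)}\int_x^tS_A\,dg,\qquad k=L(pr),
\]
where $r=0$ on $[t,\infty)$.

\head{Theorem 2.1.} \emph{For every $F$, $C$ and $t$,}
\begin{equation}\label{main}
\sigma^2(t)=\sigma_0^2(t)-\tfrac14E(Dg)^2+E\big(Dk-\tfrac12Dg\big)^2+\av{p(1-2p)r^2}.
\end{equation}
\emph{The last two terms are nonnegative, and they vanish if $C\ge t$ a.s.}

\head{Proof of Theorem 2.1.} Lemma 3.2 gives
\begin{equation}\label{first}
\sigma^2-\sigma_0^2=-\av{pr^2}+2E\,g(A)k(V)-2E\,k(A)k(V).
\end{equation}
By exchangeability and Lemma 3.1(a),
\begin{equation}\label{dd}
E(Dg\,Dk)=2\av{pr^2}-2E\,g(A)k(V),\qquad E(Dk)^2=2\av{p^2r^2}-2E\,k(A)k(V).
\end{equation}
Hence
\begin{equation}\label{second}
\sigma^2-\sigma_0^2=\av{p(1-2p)r^2}+E(Dk)^2-E(Dg\,Dk),
\end{equation}
and (\ref{main}) follows by completing the square. If $C\ge t$ a.s., then $p=1/2$ on $[0,t]$, and so $k=\frac12Lr=\frac12(g-\av g)$. \qed

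The term $\frac14E(Dg)^2$ is the gain from the symmetry of $A$ and $V$. The last two terms are the cost of pooling censored values with uncensored ones. We first bound the gain. Let $F_*$ be the distribution on $[1,\infty)$ with survival function
\[
S_*(x)=x^{-1}(1+\log x)^{-3/2},\qquad x\ge1 .
\]
It has $\mu=3$ and $S_A(x)=\frac23(1+\log x)^{-1/2}$ for $x\ge1$.

\head{Theorem 2.2.} \emph{(i) For every $F$, $C$ and $t$,}
\[
\rho(t)>1-\frac{\pi^2}{12}\cdot\frac{t}{E(C\wedge t)} .
\]

\emph{(ii) If $C\ge t$ a.s., and in particular without censoring, then $1-\pi^2/12<\rho(t)<1$.}

\emph{(iii) If $F=F_*$ and there is no censoring, then $\rho$ is continuous on $(1,\infty)$, with $\rho(t)\to1$ as $t\downarrow1$ and $\rho(t)\to1-\pi^2/12$ as $t\to\infty$. Hence every value allowed by (ii) occurs.}

\head{Proof of Theorem 2.2.} Let $\nu=dg/\mu$ and $U(x)=\int_0^xs\,\nu(ds)$. The total mass of $\nu$ is $\sigma_0^2(t)/\mu$. By the concavity of $w$,
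\[
\frac1{S(x)}\ge\frac1{S(x\wedge t)}=1+\int_0^xw\,d\nu>\frac{w(t)}tU(x).
\]
Lemma 3.1(c) and Lemma 3.3 now give
\begin{equation}\label{gain}
0<\tfrac14E(Dg)^2<\frac\mu2\,\frac t{w(t)}\iint\Big\{\int_{s\vee u}^{s+u}\frac{dx}{U(x)}\Big\}\nu(ds)\nu(du)\le\frac{\pi^2}{12}\,\frac t{w(t)}\,\sigma_0^2(t).
\end{equation}
Together with Theorem 2.1, this proves (i) and (ii).

Without censoring, Theorem 2.1 and Lemma 3.1(c) give
\[
1-\rho(t)=\frac1{\sigma_0^2(t)}\int_0^tj(u)\,d\sigma_0^2(u),\qquad
j(u)=\int_0^u\Big\{\frac1s\int_u^{u+s}S(x)dx\Big\}d\Big(\frac1{S(s)}\Big).
\]
Since $0\le j(u)\le S(u)\{1/S(u)-1\}=F(u)$, the function $\rho$ is continuous and tends to $1$ as $F(t)\to0$. For $F=F_*$ and $1\le s\le u$ we have $(1/S)'(s)\ge(1+\log s)^{3/2}$ and
\[
\int_u^{u+s}S(x)dx\ge(1+\log2u)^{-3/2}\log(1+s/u).
\]
Therefore, as $u\to\infty$,
\[
j(u)\ge\int_{1/u}^1\Big(\frac{1+\log uy}{1+\log2u}\Big)^{3/2}\frac{\log(1+y)}y\,dy\longrightarrow\int_0^1\frac{\log(1+y)}y\,dy=\frac{\pi^2}{12}.
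\]
As $\sigma_0^2(t)\to\infty$, we get $\limsup\rho(t)\le1-\pi^2/12$. Part (ii) supplies the opposite bound. \qed

\head{Remark 2} Without censoring, $\psi_1+\psi_2$ is the average of $\psi_1$ and the variable obtained from it by exchanging $A$ and $V$. The inequality $\rho\le1$ is then elementary, and the substance of (ii) is the lower bound. It says that these two variables always have correlation greater than $1-\pi^2/6$. This number is known as the least possible correlation of two exponential variables (Moran 1967). That bound does not apply here, because $\psi_1$ need not be an affine function of an exponential variable.

\head{Remark 3} No such bound holds for the maximum likelihood estimator. Without censoring, that estimator of $S(t)$ is $\sum_iy_i^{-1}I(y_i>t)/\sum_iy_i^{-1}$. Its asymptotic variance, divided by $S^2(t)$, is
\[
\mu\int\Big\{1-\frac{I(u>t)}{S(t)}\Big\}^2\frac{dF(u)}u\le\mu\int\frac{dF(u)}u+\frac\mu{tS(t)} .
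\]
For $F_*$ this is $O(\log^{3/2}t)$, while $\sigma_0^2(t)$ and $\sigma^2(t)$ are of exact order $\log^{5/2}t$. So the efficiency of $\tilde F_n$ relative to maximum likelihood can be arbitrarily close to zero even without censoring.

\medskip
We turn to the cost of censoring. When $S>0$ everywhere, put
\[
m(t)=\int_0^tS_A\,d\sigma_0^2,\qquad k_\infty=L(p/S_A),\qquad
\Theta=\av{p(1-2p)S_A^{-2}}+E(Dk_\infty)^2 .
\]
Recall that $F$ is \emph{long-tailed} if $S>0$ everywhere and $S(x+v)/S(x)\to1$ as $x\to\infty$ for each $v$.

\head{Theorem 2.3.} \emph{(i) Let $F$ be long-tailed and $E\{1/S_A(C)\}<\infty$. Then $0<\Theta<\infty$ and}
\[
\sigma^2(t)-\sigma_0^2(t)\sim\Theta\,m^2(t)\to\infty\qquad(t\to\infty).
\]
\emph{In particular, $\rho(t)>1$ for all large $t$.}

\emph{(ii) If $F=F_*$, then $\rho(t)\to\infty$ as $t\to\infty$ under every nontrivial censoring law.}

\medskip
By Theorems 2.2(ii) and 2.3(ii), a censoring law satisfies $\rho(t)\le1$ for all $F$ and $t$ if and only if $C=\infty$ a.s.

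\head{Proof of Theorem 2.3.} (i) Let
\[
\kappa=\av{pS_A^{-2}}=\int_0^\infty p\,d(1/S_A)\le E\{1/S_A(C)\}<\infty,
\]
and write $k_t=k/m(t)$. By Lemma 3.4, $m(t)\to\infty$, $r/m(t)\uparrow1/S_A$, and $k_t\to k_\infty$ pointwise. By Lemma 3.1(b), $k_t$ is nondecreasing, so that
\[
-\tfrac12=k_t(0)\le k_t(x)\le k_t(t)\le\kappa .
\]
Bounded and monotone convergence show that the first two terms on the right of (\ref{second}), divided by $m^2(t)$, have a sum tending to $\Theta<\infty$. Also $\Theta>0$ by Lemma 3.4. It remains to show that $E(Dg\,Dk)=o(m^2(t))$. Since $\av{pr^2}/m^2(t)\to\kappa$, by (\ref{dd}) this amounts to
\begin{equation}\label{ces}
\frac{E\,g(A)k(V)}{m^2(t)}=\frac1{m(t)}\int_0^tE\{k_t(V)\mid A>u\}\,dm(u)\longrightarrow\kappa .
\end{equation}
The equality here comes from $g(A)=\int_0^tI(A>u)d\sigma_0^2(u)$.

The integrand in (\ref{ces}) is at most $\kappa$. For fixed $v$, by (\ref{joint}), it is at least
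\[
k_t(v)-(\kappa+\tfrac12)\{1-S_A(u+v)/S_A(u)\}.
\]
Integrating $S(x+v)\sim S(x)$ gives $S_A(u+v)\sim S_A(u)$. As $m(t)\to\infty$, the lower limit of the average in (\ref{ces}) is thus at least
\[
k_\infty(v)=\int_0^vp\,d(1/S_A)-p(v)/S_A(v).
\]
This tends to $\kappa$ as $v\to\infty$, because $p(v)/S_A(v)\le E\{I(C\ge v)/S_A(C)\}\to0$. So (\ref{ces}) holds.

(ii) Since $|Dg|\le\sigma_0^2(A\vee V)$, we have $Dg/m(t)\to0$ a.s. Fix $\Theta'$ with $0<\Theta'<\Theta$, which is possible by Lemma 3.4. By that lemma and Fatou's lemma, the last two terms of (\ref{main}) have a sum exceeding $\Theta'm^2(t)$ for large $t$. By (\ref{gain}) and (\ref{msq}), for large $t$,
\[
\rho(t)-1\ge\frac t{w(t)}\Big\{\Theta'\,\frac{\mu S_A^2(t)}{tS(t)}-1\Big\}
=\frac t{w(t)}\Big\{\frac43\Theta'(1+\log t)^{1/2}-1\Big\}.
\]
This tends to infinity, since $w(t)\le t$. \qed

\head{Remark 4} For long-tailed $F$ we have $\log S_A(x)=o(x)$. The condition on $C$ in (i) therefore holds if $C$ is bounded or has a finite exponential moment. In that case (\ref{me}) gives $m(t)\sim E(T^0\mid T^0>t)/EC$, and $\sigma_0^2(t)\sim\mu/\{S(t)EC\}$. Hence
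\[
\rho(t)-1\sim\frac{\Theta}{\mu\,EC}\,S(t)\,\{E(T^0\mid T^0>t)\}^2 .
\]
For log-normal lifetimes the relative loss is eventually positive but tends to zero. For Pareto or log-logistic lifetimes with tail index $\beta\in(1,2)$ it grows like $t^{2-\beta}$.

\medskip
The next theorem gives conditions under which pooling is safe.

\head{Theorem 2.4.} \emph{Each of the following conditions implies $\rho(t)<1$ for every censoring law.}

\emph{(i) $S_A(a+v)\le S_A(a)S_A(v)$ for all $a,v\ge0$. This holds if $F$ has nonincreasing mean residual life, and in particular if its hazard rate is nondecreasing.}

\emph{(ii) $S(a+t)\ge S(a)/2$ for all $a\in[0,t]$. This holds if $S(2t)\ge1/2$, and so whenever $t$ is at most half the median of $F$.}

\head{Proof of Theorem 2.4.} (i) By (\ref{first}) and Lemma 3.1(a),
\[
\sigma_0^2-\sigma^2=\av{p(1-2p)r^2}+E\{k(A)+k(V)\}^2-2\Cov\{g(A),k(V)\}.
\]
By (\ref{joint}), the hypothesis says that $\Cov\{I(A>a),I(V>v)\}\le0$ for all $a,v$. Since $g$ and $k$ are nondecreasing, integration against $dg(a)\,dk(v)$ gives $\Cov\{g(A),k(V)\}\le0$; this is the argument of Lehmann (1966). Thus all three terms are nonnegative. If the second is zero, then $k(V)=-k(A)$ a.s., and the third equals $2\av{pr^2}>0$. Hence $\rho(t)<1$.

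The hazard rate of $A$ is the reciprocal of the mean residual life of $F$. If the latter is nonincreasing, then $\Lambda_A$ is convex with $\Lambda_A(0)=0$. It is therefore superadditive, which is the stated inequality.

(ii) Let $\bar g=g(t)-g$ and $\bar k=k(t)-k$. These functions are nonnegative, nonincreasing and zero on $[t,\infty)$. By (\ref{first}) and Lemma 3.1(a),
\begin{align*}
\sigma_0^2-\sigma^2&=\Cov\{\bar g(A),\bar k(A)\}-2\Cov\{\bar g(A)-\bar k(A),\bar k(V)\}\\
&=\big[\av{\bar g\bar k}-2E\,\bar g(A)\bar k(V)\big]+2E\,\bar k(A)\bar k(V)+\av{\bar k}\av{\bar g-2\bar k}.
\end{align*}
Integrating $D\bar g\,D\bar k\ge0$ over the event $\{A\le t,V\le t\}$ and using exchangeability, we get
\[
E\,\bar g(A)\bar k(V)\le E\{\bar g(A)\bar k(A)I(V\le t)\}.
\]
The term in square brackets is therefore at least
\[
\frac1\mu\int_0^t\bar g(a)\bar k(a)\{2S(a+t)-S(a)\}\,da\ge0 .
\]
The middle term is nonnegative. By Lemma 3.1(b), $\av{\bar k}>0$ and $\av{\bar g-2\bar k}=\int_0^t(1-2p)r\,d\Lambda_A\ge0$. If this integral is positive, we are done. If it is zero, then $pr=r/2$ a.e., the last two terms of (\ref{main}) vanish, and $\sigma_0^2-\sigma^2=\frac14E(Dg)^2>0$. \qed

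The next result shows that half the median cannot be replaced by a larger fraction. It also shows that the lower bound of Theorem 2.2(ii) does not survive heavy censoring.

\head{Theorem 2.5.} \emph{(i) For each $x\in(1,2)$ there are $F$, $C$ and $t$ with $S(xt)>1/2$ and $\rho(t)>1$.}

\emph{(ii) The infimum of $\rho(t)$ over all $F$, $C$ and $t$ is zero.}

\emph{In both statements $C$ may be taken finite, with a continuous distribution.}

\head{Proof of Theorem 2.5.} We take $t=1$, use Lemma 3.5 with parameters depending on $\delta$, and let $\delta\downarrow0$.

For (i), take $\theta=1/2-\delta$ and $\gamma=\delta$. Let $G$ be the mixture of the uniform laws on $[x,x+\delta]$ and $[\delta^{-2},\delta^{-2}+1]$, with weights $1-\delta$ and $\delta$. Then $S(x)=1/2+\delta$, $\mu_0\to\infty$ and $2b\to x-1$. The limit in (\ref{clus}) tends to $3-x>1$.

For (ii), fix $\theta$ and $\gamma$, and let $G$ be uniform on $[2,2+\delta]$. Then $b=1-\theta$ and $\mu_0\to2-\theta$. The limit in (\ref{clus}) tends to
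\[
1-\frac\theta{(1+\gamma)^2}\Big(2-\frac{1-\gamma}{2-\theta}\Big).
\]
As $\theta\uparrow1$ this tends to $\gamma/(1+\gamma)$, which can be made arbitrarily small.

Finally, fix one of these models. Choose finite, continuously distributed censoring times whose survival functions converge to $\gamma$ on $(0,1]$. Since $F$ vanishes near the origin, the corresponding $g$, $r$ and $k$ converge boundedly a.e. By (\ref{main}), $\rho(1)$ converges too. \qed

Formula (\ref{clus}) also shows that a substantial loss can occur at moderate quantiles. Suppose $90\%$ of lifetimes are close to $1$ and the rest are close to $20$. At the $90$th percentile, $\rho\approx1.5$ if half the cohort is lost at recruitment, and $\rho\approx3.0$ if four fifths are lost.

We close with the law of the iterated logarithm.

\head{Corollary 2.1.} \emph{Suppose that the remainder in (\ref{rep}) is $o(n^{-1/2})$ a.s. Then, with $\sigma(t)$ given by (\ref{main}),}
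\[
\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|\tilde F_n(t)-F(t)|=S(t)\sigma(t)\quad a.s.
\]

\head{Proof of Corollary 2.1.} Apply the Hartman--Wintner theorem to the sum in (\ref{rep}). \qed

The limit set stated in Corollary 2.1 of Shi, Chen and Zhou (2014), with their $dN$ read as $dF^u$, would give $S(t)\sigma_0(t)$ here. That is the constant for $\hat F_n$. By Theorems 2.3 and 2.4 it can be either too small or too large for $\tilde F_n$.

\section{Some Lemmas and their proofs}

Let $\varphi$ be bounded, measurable and zero outside $[0,t]$. Then $-L\varphi(A)$ is the integral of $\varphi$ against the martingale $I(A\le x)-\Lambda_A(A\wedge x)$. For two such functions we therefore have the standard identities
\begin{equation}\label{iso}
\av{L\varphi_1}=0,\qquad\av{L\varphi_1\,L\varphi_2}=\av{\varphi_1\varphi_2}.
\end{equation}

\head{Lemma 3.1.} \emph{(a) $Lr=g-\av g$. Consequently $\av k=0$, $\Var g(A)=\av{r^2}$, $\av{k^2}=\av{p^2r^2}$ and $\av{gk}=\av{pr^2}>0$.}

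\emph{(b) The function $k$ is nondecreasing, and constant on $[t,\infty)$. Moreover $k(t)=\int_0^tpr\,d\Lambda_A>0$ and $g(t)-\av g=\int_0^tr\,d\Lambda_A$.}

\emph{(c) We have}
\[
\tfrac14E(Dg)^2=\frac1{2\mu}\iint\Big\{\int_{s\vee u}^{s+u}S(x)dx\Big\}dg(s)\,dg(u)>0 .
\]

\head{Proof of Lemma 3.1.} (a) On $[0,t]$ we have $d(rS_A)=-S_A\,dg$, that is, $dg=r\,d\Lambda_A-dr$. Since $r(0)=\av g$ and $r(t)=0$, this gives $Lr=g-\av g$. The other identities follow from (\ref{iso}). The function $r$ is continuous with $r(0)>0$, and $p(0+)>0$ by (A2). Hence $pr>0$ near the origin.

(b) For $x<y\le t$, since $p$ is nonincreasing and $r\ge0$,
\[
k(y)-k(x)=\int_x^ypr\,d\Lambda_A-p(y)r(y)+p(x)r(x)\ge p(y)\{g(y)-g(x)\}\ge0 .
\]
The remaining claims follow from $r=0$ on $[t,\infty)$.

(c) The variable $|Dg|$ is the $dg$-measure of the interval between $A$ and $V$. By (\ref{joint}), the probability that this interval contains both $s$ and $u$ is
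\[
2P(A>s\vee u,\,V\le s\wedge u)=2\{S_A(s\vee u)-S_A(s+u)\}.
\]
Fubini's theorem gives the formula. The integral is positive because $S>0$ on a neighbourhood of $[0,t]$. \qed

\head{Lemma 3.2.} \emph{The variables $\psi_1=\psi_1(t)$ and $\psi_2=\psi_2(t)$ have mean zero, and}
\[
E\psi_1^2=g(t),\qquad E\psi_2^2=\av{pr^2}-2E\,k(A)k(V),\qquad E\psi_1\psi_2=E\,g(A)k(V)-\av{pr^2}.
\]

\head{Proof of Lemma 3.2.} Since $dQ=K\,d\Lambda_A$,
\[
\phi(u)=L\big(I_{[0,u]}/K\big)(A)+L\big(I_{[0,u]}I_{[0,C]}/K\big)(V).
\]
For $x\le t$ we have $K^{-1}(x)\int_x^tS_A\,dg=\{1-p(x)\}r(x)$. Put $\eta=L\{(1-p)rI_{[0,C]}\}(V)$. Fubini's theorem and Lemma 3.1(a) give
\[
\psi_2=g(A)-\av g-L\{(1-p)r\}(A)-\eta=k(A)-\eta .
\]
As $C$ is independent of $(A,V)$ and $(1-p)c=p$, linearity and (\ref{iso}) yield
\begin{equation}\label{eta}
E(\eta\mid A,V)=k(V),\qquad E\eta^2=\av{c(1-p)^2r^2}=\av{p(1-p)r^2}.
\end{equation}
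Together with $\av k=0$ and $\av{k^2}=\av{p^2r^2}$, this proves the claims about $\psi_2$.

Let $h=I_{(0,t]}/R$ and
\[
M(v)=g\big(A+(V\wedge v)\big)-g(A)-h(T)I(V\le v),\qquad0\le v\le\infty .
\]
Given $A=a$, the hazard rate of $V$ at $v$ is $f(a+v)/S(a+v)$, and $dg=h\,dF/S$. So $M$ is a martingale with $M(0)=0$ in the filtration $\mathcal F_v=\sigma\{A,\,V\wedge v,\,I(V\le v)\}$. It is square integrable, because $g$ is bounded and
\[
Eh^2(T)=\int_0^t\frac u{w(u)}\,dg(u)\le\frac t{w(t)}g(t).
\]
We have $\psi_1=M(C)$. Thus $E(\psi_1\mid A)=0$ and $E\psi_1^2=E\{\Delta h^2(Y)\}=g(t)$.

Given $C=v$, the variable $\eta$ is $\mathcal F_v$-measurable. By the martingale property and (\ref{eta}),
\[
E\psi_1\psi_2=-E\{M(C)\eta\}=-E\{M(\infty)\eta\}=-E\{M(\infty)k(V)\}.
\]
Write $M(\infty)=\{g(T)-g(V)-h(T)\}-Dg$. The term in braces is $M(\infty)$ with $A$ and $V$ exchanged, so its conditional mean given $V$ is zero. Hence
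\[
E\psi_1\psi_2=E\{Dg\cdot k(V)\}=E\,g(A)k(V)-\av{pr^2},
\]
as claimed. \qed

The next lemma is the source of the constant in Theorem 2.2.

\head{Lemma 3.3.} \emph{Let $\nu$ be a finite measure on $(0,\infty)$, and let $U(x)=\int_{(0,x]}s\,\nu(ds)$. Then}
\[
J:=\iint\Big\{\int_{s\vee u}^{s+u}\frac{dx}{U(x)}\Big\}\nu(ds)\nu(du)\le\frac{\pi^2}6\,\nu\big((0,\infty)\big).
\]

\head{Proof of Lemma 3.3.} We may assume that $U(\infty)=\infty$. Indeed, the general case follows by adding $\varepsilon s^{-2}I(s>1)ds$ to $\nu$ and letting $\varepsilon\downarrow0$, with monotone convergence in $1/U$. Both sides are homogeneous of degree one in $\nu$, so we may also assume that $\nu$ has mass one.

\emph{Step 1: a change of variables.} For $y>0$ let $X(y)=\inf\{x:U(x)\ge y\}\in(0,\infty)$. Then $X(y)>x$ if and only if $y>U(x)$. So $X$ carries Lebesgue measure to $s\,\nu(ds)$, and it carries $dy/X(y)$ to $\nu$. In particular $dy/X(y)$ is a probability measure. We write $\mathbb E$ for expectation under it. Also
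\[
\frac1{U(x)}=\int_0^\infty I\{X(y)>x\}\frac{dy}{y^2}.
\]
With $X=X(y)$ and $X_i=X(y_i)$, it follows that
\[
J=\int_0^\infty\frac{dy}{y^2}\int_0^\infty\!\!\int_0^\infty\frac{\min\{X_1\wedge X_2,\ (X-(X_1\vee X_2))_+\}}{X_1X_2}\,dy_1dy_2 .
\]
The integrand vanishes unless $y_1,y_2<y$. Substitute $y_i=q_iy$ and put
\[
\zeta(q)=\frac{X(y)}{X(qy)}-1,\qquad0<q\le1 .
\]
Under $\mathbb E$ this is a nonnegative random function of $q$. Its mean does not depend on $\nu$:
\begin{equation}\label{mean}
\mathbb E\zeta(q)=\int_0^\infty\frac{dy}{X(qy)}-1=\frac1q-1 .
\end{equation}
For $q_1\le q_2$, writing $\zeta_i=\zeta(q_i)$,
\[
\frac{X\min\{X_1,X-X_2\}}{X_1X_2}=\min\{1+\zeta_2,\ (1+\zeta_1)\zeta_2\}=\zeta_2+\min\{1,\zeta_1\zeta_2\}.
\]
By (\ref{mean}), the term $\zeta_2=\zeta(q_1\vee q_2)$ contributes $\int_0^12q(1/q-1)dq=1$. Hence
\begin{equation}\label{J}
J=1+\mathbb E\int_0^1\!\!\int_0^1\min\{1,\zeta(q)\zeta(q')\}\,dq'\,dq .
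\end{equation}

\emph{Step 2: a bound that uses only (\ref{mean}).} Let
\[
B(x)=\int_{1-x}^1\zeta(q)\,dq,\qquad\ell(x)=\mathbb EB(x)=-\log(1-x)-x=\sum_{i\ge2}\frac{x^i}i .
\]
The function $\ell$ is an increasing convex bijection from $[0,1)$ to $[0,\infty)$, so $\ell^{-1}$ is concave. For $q\in(0,1)$ put $x_q=\sup\{x\in[0,1):B(x)\le\ell(q)\}$. Then $B(x_q)\le\ell(q)$ by monotone convergence. Bound the minimum in (\ref{J}) by $1$ when $q'<1-x_q$, and by $\zeta(q)\zeta(q')$ otherwise. This gives
\begin{equation}\label{split}
\int_0^1\min\{1,\zeta(q)\zeta(q')\}\,dq'\le(1-x_q)+\zeta(q)\ell(q).
\end{equation}
Now $1-x_q$ is the Lebesgue measure of $\{x\in[0,1):B(x)>\ell(q)\}$. By Fubini's theorem and Jensen's inequality,
\[
\mathbb E\int_0^1(1-x_q)\,dq=\int_0^1\mathbb E\,\ell^{-1}(B(x))\,dx\le\int_0^1\ell^{-1}(\ell(x))\,dx=\frac12 .
\]
By (\ref{mean}),
\[
\mathbb E\int_0^1\zeta(q)\ell(q)\,dq=\sum_{i\ge2}\frac1i\Big(\frac1i-\frac1{i+1}\Big)=\frac{\pi^2}6-\frac32 .
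\]
Combining these with (\ref{J}) and (\ref{split}), we obtain $J\le1+\frac12+\frac{\pi^2}6-\frac32=\frac{\pi^2}6$. \qed

\head{Lemma 3.4.} \emph{Suppose $S>0$ everywhere. As $t\to\infty$ we have $m(t)\to\infty$, and $r/m(t)\uparrow1/S_A$ and $k/m(t)\to k_\infty$ pointwise. For $t\ge\mu$,}
\begin{equation}\label{msq}
m^2(t)\ge\frac{\mu S_A^2(t)}{S(t)w(t)}\,\sigma_0^2(t).
\end{equation}
\emph{If the censoring is nontrivial, then $\Theta\in(0,\infty]$.}

\head{Proof of Lemma 3.4.} Let $e(u)=E(T^0\mid T^0>u)=u+\mu S_A(u)/S(u)$. Then $e(0)=\mu$ and $de=\mu S_A\,d(1/S)$, so that
\begin{equation}\label{me}
m(t)=\int_0^t\frac{de(u)}{w(u)} .
\end{equation}
Since $w(u)\le u\le e(u)$, we get $m(t)\ge\log\{e(t)/\mu\}\to\infty$. The two pointwise limits follow from $r(x)=\{m(t)-m(x)\}_+/S_A(x)$.

For $t\ge\mu$, (\ref{me}) also gives
\[
m(t)\ge\frac{e(t)-\mu}{w(t)}\ge\frac{\mu S_A(t)}{S(t)w(t)}.
\]
Multiplying by the inequality $m(t)\ge S_A(t)\sigma_0^2(t)$ yields (\ref{msq}).

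Let the censoring be nontrivial. If $0<c<1$ on a set of positive Lebesgue measure, the first term of $\Theta$ is positive. Otherwise $C$ is a.s.\ equal to a constant $\tau\in(0,\infty)$. In that case $k_\infty(x)=-\frac12+I(x>\tau)/\{2S_A(\tau)\}$, and (\ref{joint}) gives
\[
E(Dk_\infty)^2=\frac{S_A(\tau)-S_A(2\tau)}{2S_A^2(\tau)},
\]
which is positive. \qed

\head{Lemma 3.5.} \emph{Let $\theta\in(0,1)$ and $\gamma\in(0,1]$. Let $G$ be an absolutely continuous distribution on $(1,\infty)$ with finite mean. Let $F$ be the mixture of the uniform law on $[1-\varepsilon,1]$ and $G$, with weights $\theta$ and $1-\theta$. Let $C=\infty$ with probability $\gamma$, and $C=0$ otherwise. Put}
\[
\mu_0=\theta+(1-\theta)\int u\,dG(u),\qquad b=(1-\theta)\int_1^2\{1-G(u)\}\,du .
\]
\emph{Then}
\begin{equation}\label{clus}
\lim_{\varepsilon\downarrow0}\rho(1)=1+\frac{\theta}{(1-\theta)(1+\gamma)^2}\Big\{(1-\gamma)\Big(1-\frac1{\mu_0}\Big)-2b\Big\}.
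\end{equation}

\head{Proof of Lemma 3.5.} On $(0,\infty)$ we have $p=\gamma/(1+\gamma)$, and so $k=p(g-\av g)$. By (\ref{second}) and Lemma 3.1(a),
\[
\sigma^2-\sigma_0^2=\frac\gamma{(1+\gamma)^2}\big\{(1-\gamma)\Var g(A)-E(Dg)^2\big\}.
\]
As $\varepsilon\downarrow0$ we have $\mu\to\mu_0$ and $\sigma_0^2=\sigma_0^2(1)\to\mu_0\theta/\{\gamma(1-\theta)\}$. The function $g/\sigma_0^2$ increases from $0$ to $1$ on $[1-\varepsilon,1]$. The probability that $A$ lies in this interval tends to zero, and $P(A\le1)\to1/\mu_0$. Using Lemma 3.1(c) for the second limit, we obtain
\[
\frac{\Var g(A)}{\sigma_0^4}\to\frac1{\mu_0}\Big(1-\frac1{\mu_0}\Big),\qquad\frac{E(Dg)^2}{\sigma_0^4}\to\frac{2b}{\mu_0}.
\]
Substitution gives (\ref{clus}). \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Asgharian, M. and Wolfson, D. B. (2005). Asymptotic behavior of the unconditional NPMLE of the length-biased survivor function from right censored prevalent cohort data. \emph{Ann. Statist.} 33, 2109--2131.
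\item Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.
\item Fan, S., Zhao, W., Wan, A. T. K. and Zhou, Y. (2020). A composite nonparametric product limit approach for estimating the distribution of survival times under length-biased and right-censored data. \emph{Stat. Interface} 13.
\item Gijbels, I. and Wang, J.-L. (1993). Strong representations of the survival function estimator for truncated and censored data with applications. \emph{J. Multivariate Anal.} 47, 210--229.
\item Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.
\item Gill, R. D. and Keiding, N. (2010). Product-limit estimators of the gap time distribution of a renewal process under different sampling patterns. arXiv:1003.0182.
\item Huang, C.-Y. and Qin, J. (2011). Nonparametric estimation for length-biased and right-censored data. \emph{Biometrika} 98, 177--186.
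\item Huang, C.-Y. and Qin, J. (2012). Composite partial likelihood estimation under length-biased sampling, with application to a prevalent cohort study of dementia. \emph{J. Amer. Statist. Assoc.} 107, 946--957.
\item Lehmann, E. L. (1966). Some concepts of dependence. \emph{Ann. Math. Statist.} 37, 1137--1153.
\item Luo, X. and Tsai, W. Y. (2009). Nonparametric estimation for right-censored length-biased data: a pseudo-partial likelihood approach. \emph{Biometrika} 96, 873--886.
\item Moran, P. A. P. (1967). Testing for correlation between non-negative variates. \emph{Biometrika} 54, 385--394.
\item Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80, 191--219.
\item Shi, J., Chen, X. and Zhou, Y. (2014). The strong representation for the nonparametric estimator of length-biased and right-censored data. arXiv:1409.4642.
\item Tsai, W.-Y., Jewell, N. P. and Wang, M.-C. (1987). A note on the product-limit estimator under right censoring and left truncation. \emph{Biometrika} 74, 883--886.
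\item Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. \emph{Biometrika} 76, 751--761.
\item Winter, B. B. and F\"oldes, A. (1988). A product-limit estimator for use with length-biased data. \emph{Canad. J. Statist.} 16, 337--355.
\item Zhou, Y. and Yip, P. S. F. (1999). A strong representation of the product-limit estimator for left truncated and right censored data. \emph{J. Multivariate Anal.} 69, 261--280.
\end{list}

\end{document}
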